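# A Sharp Exponential Bound on Price Sensitivity in the Multi-Region Power Flow Game

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the power flow game of Chasparis, Rantzer and Jörnsten, the regions of a DC network respond to nodal prices by choosing phase angles from a bounded range, subject to their own export limits. We consider instances in which optimal production and demand are positive and every Nash equilibrium at the exact prices maximizes social welfare. For this class, we determine the exact worst-case sensitivity of equilibrium phase differences to small price errors. With $n\ge5$ regions and unit admittances, it is $n(n-1)/2$ without congestion and $F_{2n-3}-1$ with one congested line, where $F_m$ is the $m$th Fibonacci number. On a suitable extremal instance, an exponentially small price error leaves a unique equilibrium, which loses almost all gains from trade. At the exact prices, from a suitable no-trade start, damped best replies need exponential time to approach the optimum of this instance. Adaptive play with step sizes $1/(t+1)$ and fixed noise variance needs doubly exponential time with high probability.

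## I. INTRODUCTION

Nodal prices are meant to let the participants of an electricity market reach an efficient dispatch by pursuing their own profit [2]. Chasparis, Rantzer and Jörnsten [1] apply this idea to networks in which each region controls its exchanges directly, through its voltage phase angle. They relate the Nash equilibria of the resulting *power flow game*, at the Kuhn-Tucker prices, to the social welfare maximizers [1, Theorems 6.1–6.2]. They also show that limits of a noisy gradient process, called *adaptive play*, are equilibria [1, Proposition 6.1], and they expect stronger convergence results to follow from strategic complementarity.

These statements are qualitative, whereas prices have finite precision and markets have finite time. An unconstrained best reply in this game is a local average, so one might hope for error bounds and convergence times that are polynomial in the number $n$ of regions.

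This paper shows that no such improvement exists, and computes the best error bound that does hold. We assume throughout that optimal production and demand are positive and that all equilibria at the exact prices are optimal. The results are the following.

a) *Price sensitivity.* We find the exact worst-case factor by which small price errors are amplified, for every number of regions, number of congested lines and admittance ratio. With unit admittances, one congested line raises it from $\binom n2$ to order $((3+\sqrt5)/2)^n$. For a fixed maximum degree $\Delta\ge3$ and a fixed number $k\ge1$ of congested lines, its order is $n^{(\Delta-1)k+2}$.

b) *Welfare.* With one congested line, an exponentially small price error can leave a *unique* equilibrium that realizes a vanishing share of the gains from trade. No selection among equilibria can therefore avoid the loss.

c) *Learning.* At the exact prices, from a suitable start, every schedule of damped best replies can need exponential time, and adaptive play can need doubly exponential time. The best-reply bound is tight up to polynomial factors when demands are large and the slacks of uncongested lines are comparable to the phase range.

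Inefficient equilibria are known in bidding games under nodal pricing [3] and in games with a shared constraint [4]. In those works, the inefficiency is already present with exact data. Here, the game at the exact prices has no inefficient equilibrium at all. For unconstrained local averaging, the known bounds on convergence time include a quadratic lower bound [5] and sharp polynomial bounds for nonlinear variants [6].

The closest precedent for our construction concerns random walks. Beliayeu, Chmel, Narayanan and Petr [7] show that one vertex with a forced move can raise a hitting time to $\exp(\Omega(n^{1/4}\log n))$, by returning the walker to the start of a path. Our networks use the same mechanism, with a congested line acting as the forced move. Their forced moves must follow shortest paths and ours need not, so the extremal problems differ. Related work studies localized perturbations of stochastic matrices [8] and extremal stationary distributions on directed graphs [9]. To our knowledge, neither the exact bound given here nor its consequences for nodal pricing were known.

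Section II fixes notation, and Section III recalls the game and poses the problem. Section IV proves the upper bound, and Section V constructs instances that attain it. Section VI treats learning, and Section VII concludes.

## II. TERMINOLOGY

### A. Network

A network is a connected simple graph on a set $\mathcal I$ of $n\ge2$ nodes. We write $i\sim j$ if a line joins $i$ and $j$. The line has capacity $t_{ij}=t_{ji}>0$ and admittance magnitude $y_{ij}=y_{ji}\in[1,\rho]$. This normalization only fixes the unit of angle. Let
$$\bar y_i\triangleq\sum_{j\sim i}y_{ij},\qquad (Gx)_i\triangleq\frac1{\bar y_i}\sum_{j\sim i}y_{ij}x_j,\qquad (Lx)_i\triangleq\sum_{j\sim i}y_{ij}(x_i-x_j).$$
We write $\operatorname{osc}(x)\triangleq\max_ix_i-\min_ix_i$, and $\mathbf 1_A$ for the indicator vector of a set $A$. Vector inequalities are componentwise.

### B. The extremal sequence

For $c\ge0$, define
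$$w_1(c)\triangleq0,\qquad w_{r+1}(c)\triangleq w_r(c)+r+c\sum_{q\le r}w_q(c),\tag{1}$$
and set
$$K=K(n,k,\rho)\triangleq\max_{0\le\ell\le\min\{k,n-2\}}w_{n-\ell}(\ell\rho).\tag{2}$$

Clearly $w_r(0)=\binom r2$. The numbers $U_r=1+cw_r(c)$ satisfy $U_1=1$, $U_2=1+c$ and $U_{r+1}=(2+c)U_r-U_{r-1}$. In particular, $w_r(1)=F_{2r-1}-1$, where $F_1=F_2=1$. Hence
$$K(n,0,\rho)=\binom n2,\qquad K(n,1,1)=F_{2n-3}-1\quad(n\ge5).$$

## III. THE POWER FLOW GAME

### A. Social welfare optimization

We replace the angle $\phi_i\in[\underline\phi,\bar\phi]$ of [1] by $\theta_i\triangleq\bar\phi-\phi_i\in[0,H]$, where $H\triangleq\bar\phi-\underline\phi>0$. The flow from $i$ to $j$ is then $y_{ij}(\theta_i-\theta_j)$.

Production costs are $g_i(p)=\beta_ip+\frac12\gamma_ip^2$ and consumption utilities are $f_i(d)=\zeta_id-\frac12\eta_id^2$, with positive coefficients. The centralized problem is
$$\text{(SW-DC)}:\quad\begin{cases}\max&\sum_i[f_i(d_i)-g_i(p_i)]\\ \text{s.t.}&p-d=L\theta,\quad y_{ij}(\theta_i-\theta_j)\le t_{ij}\ \ (i\sim j)\\ \text{var.}&p,d\ge0,\quad\theta\in[0,H]^n.\end{cases}$$

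The optimal pair $(p^*,d^*)$ is unique, so the optimal angles are unique up to a common shift. Let $\theta^*$ be the optimal vector with minimum zero, and let $Z\triangleq\{i:\theta_i^*=0\}$. Let $\lambda^*$ denote Kuhn-Tucker coefficients of the balance constraints.

The *slack* from $i$ to a neighbor $j$ is
$$s_{ij}\triangleq t_{ij}/y_{ij}-(\theta_i^*-\theta_j^*)\ge0.$$
If $s_{ij}=0$, we call the line *congested* and write $i\to j$. This implies $\theta_i^*>\theta_j^*$. Let $s$ be the minimum of $H$ and all positive slacks. Throughout, at most $k$ lines are congested.

### B. Best replies

At prices $\lambda$, the consumers of region $i$ demand $d_i=[\zeta_i-\lambda_i]_+/\eta_i$. Its generators choose $\theta_i$ to maximize $\lambda_ip_i-g_i(p_i)$, where $p_i=d_i+(L\theta)_i$. As in [1, Section V-B], their action set $\mathcal F_i$ is given by $p_i\ge0$ and
$$0\le\theta_i\le m_i(\theta)\triangleq\min\Big\{H,\ \min_{j\sim i}(\theta_j+t_{ij}/y_{ij})\Big\}.$$

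The desired net export is $b_i\triangleq[\lambda_i-\beta_i]_+/\gamma_i-d_i$. It is achieved at the angle $a_i(\theta)\triangleq(G\theta)_i+b_i/\bar y_i$. By strict concavity, whenever $\mathcal F_i\ne\emptyset$, the best reply is
$$T_i(\theta)\triangleq\max\{0,\min\{a_i(\theta),m_i(\theta)\}\}.$$

Thus, the Nash equilibria are the fixed points of $T$ that satisfy $p\ge0$. A profile with $0\le\theta_i\le m_i(\theta)$ for all $i$ is a fixed point if and only if, for all $i$,

- (E1) $\theta_i>0$ implies $(L\theta)_i\le b_i$;
- (E2) $\theta_i<m_i(\theta)$ implies $(L\theta)_i\ge b_i$.

The constraint $p\ge0$ holds automatically if
$$d_i\ge\bar y_iH\quad\text{for all }i.\tag{3}$$

At $\lambda^*$, the desired export is $b^*\triangleq p^*-d^*=L\theta^*$. Writing $x=\theta-\theta^*$, we then have
$$T_i(\theta)-\theta_i^*=\max\Big\{-\theta_i^*,\ \min\big\{(Gx)_i,\ H-\theta_i^*,\ \min_{j\sim i}(x_j+s_{ij})\big\}\Big\}.\tag{4}$$

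### C. Objective

*Definition 3.1 (Exact instance):* An instance is *exact* if

- (A1) $\beta_i<\lambda_i^*<\zeta_i$ for all $i$, so that $p^*,d^*>0$;
- (A2) every Nash equilibrium at $\lambda^*$ is a social welfare maximizer.

Condition (A1) is the hypothesis of [1, Theorem 6.2], and (A2) is part of its conclusion. Remark 4.1 explains why we impose both.

*Definition 3.2 (Condition number):* The *error* of a price vector $\lambda$ is $\max_i(1/\gamma_i+1/\eta_i)|\lambda_i-\lambda_i^*|$. The *condition number* of an instance is
$$\kappa\triangleq\limsup_{\delta\downarrow0}\ \frac1\delta\sup\operatorname{osc}(\theta-\theta^*),$$
where the supremum is over all Nash equilibria $\theta$ at prices of error at most $\delta$.

The error is measured in units of power: an error of at most $\delta$ gives $|b_i-b_i^*|\le\delta$ for all $i$. The quantity $\operatorname{osc}(\theta-\theta^*)$ is the largest deviation of a phase difference from its optimal value.

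*Problem 3.1:* How large can the condition number of an exact instance be, and how long can the regions take to approach its optimum?

## IV. AN UPPER BOUND ON PRICE SENSITIVITY

### A. Outlets

A node $i\in A$ is an *outlet* of $A$ if it has a neighbor outside $A$ and there is no $j\in A$ with $i\to j$. We use exactness only through the following property.

- (O) Every nonempty set $A\subseteq\mathcal I\setminus Z$ has an outlet.

The next argument is an instance of the invariant-face method for dynamic programming operators (cf. [10, Section 4]).

*Lemma 4.1 (Outlets):* Every exact instance satisfies (O).

*Proof:* Suppose that a nonempty $A\subseteq\mathcal I\setminus Z$ has no outlet, and let $0<\varepsilon<\min_{i\in A}\theta_i^*$. Consider the nonempty box of profiles $\theta\ge0$ with $-\varepsilon\mathbf 1\le x\le-\varepsilon\mathbf 1_A$, where $x=\theta-\theta^*$.

On this box, the right side of (4) lies in $[-\varepsilon,0]$. For $i\in A$ it equals $-\varepsilon$, because either all neighbors of $i$ lie in $A$, or $i\to j$ for some $j\in A$. Hence $T$ maps the box into itself, and it has a fixed point there by Brouwer's theorem.

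For small $\varepsilon$, (A1) gives $p=p^*+Lx>0$, so this fixed point is a Nash equilibrium. It has $x=-\varepsilon$ on $A$ and $x=0$ on $Z$. Thus $Lx\neq0$ and $p\ne p^*$, contradicting (A2). ■

*Remark 4.1:* With export limits in the action sets, (A1) alone does not imply (A2). Consider the path $1\sim2\sim3$ with $\theta^*=(1,2,0)$ and $2\to1$. Costs satisfying (A1) can be fitted as in Section V-A, but the set $\{1,2\}$ has no outlet.

### B. Level sets

The following estimate drives both the static and the dynamic upper bound. It compares the power crossing a level set of $x$ with the imbalance below that level.

*Lemma 4.2 (Level sets):* Assume (O), and let $0\le\delta<s/K$. Let $x\in\mathbb R^n$ be nonnegative on $Z$. Suppose that each node with $x_i<0$ satisfies at least one of the following:

- (a) $x_i=x_j+s_{ij}$ for some $j\sim i$;
- (b) $(Lx)_i\ge-\delta$.

Let $n_+$ be the number of nonnegative entries of $x$, and let $x^0$ be the smallest of them. Then
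$$x^0-\min x+\delta\binom{n_+}2\le\delta K.\tag{5}$$
If the maximum degree is at most $\Delta$, the left side is also at most $\delta\binom n2(1+\rho n)^{(\Delta-1)k}$.

*Proof:* If $n_+=n$, both claims are immediate, so assume that $x$ has a negative entry.

Call a node with $x_i<0$ *tied* if $i\to j$ and $x_j=x_i$ for some $j$, and *free* otherwise. Let there be $\ell\le k$ tied nodes and $n_f$ free nodes. Following ties strictly decreases $\theta^*$, so every tied node has the same value as some free node. In particular, $n_f\ge1$. Since $n_f+\ell+n_+=n$ and $n_+\geq1$, we have $\ell\le n-2$.

List the free nodes as $i_1,\dots,i_{n_f}$ in nondecreasing order of $x$. Put
$$z_r=x_{i_r}-\min x\quad(r\le n_f),\qquad z_{n_f+1}=x^0-\min x.$$
Write $w_r=w_r(\ell\rho)$, so that $w_r\le K$ for $r\le n_f+n_+$. We prove by induction that $z_r\le\delta w_r$ for $r\le n_f+1$. The base case is $z_1=0$.

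Assume the claim up to some $r\le n_f$. We may suppose that $z_{r+1}>z_r$. The set $A=\{i:x_i\le x_{i_r}\}$ then consists of $A'=\{i_1,\dots,i_r\}$ and some tied nodes. It is disjoint from $Z$, and every node outside it has value at least $\min x+z_{r+1}$.

No $i_q\in A'$ satisfies (a). Indeed, a zero slack would make $i_q$ tied, and a positive slack would give $z_q\ge s>\delta K$. We may therefore sum (b) over $A'$. Lines inside $A'$ cancel, leaving
$$\sum_{\substack{i\in A',\,j\notin A\\ j\sim i}}y_{ij}(x_j-x_i)\le r\delta+\sum_{\substack{i\in A',\,j\in A\setminus A'\\ j\sim i}}y_{ij}(x_i-x_j).\tag{6}$$

By (O), the set $A$ has an outlet. A tied node cannot be one, so the sum on the left is nonempty. Each of its terms is at least $z_{r+1}-z_r$. The sum on the right is at most $\ell\rho\sum_{q\le r}z_q$. Comparison with (1) gives $z_{r+1}\le\delta w_{r+1}$, which completes the induction.

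Since $w_{r+1}-w_r\ge r$, we have $w_{n_f+1}+\binom{n_+}2\le w_{n_f+n_+}\le K$. This proves (5).

For the last claim, let $\nu_q$ count the tied neighbors of $i_q$ whose value is smaller than $x_{i_q}$. Each tied node has a neighbor of equal value, so $\sum_q\nu_q\le(\Delta-1)k$. By (6),
$$z_{r+1}-z_r\le S_r\triangleq r\delta+\rho\sum_{q\le r}\nu_qz_q.$$
The sequence $S_r$ is nondecreasing, with $S_0=0$. Hence $z_r\le nS_{r-1}$, and so $S_r\le(1+\rho n\nu_r)(S_{r-1}+\delta)$. By induction,
$$S_r\le r\delta\prod_{q\le r}(1+\rho n\nu_q)\le r\delta(1+\rho n)^{(\Delta-1)k}.$$
Sum over $r\le n_f$, and use $\binom{n_f+1}2+\binom{n_+}2\le\binom n2$. ■

*Proposition 4.1 (Error bound):* Assume (O), and let $0\le\delta<s/K$. Every Nash equilibrium at prices of error at most $\delta$ satisfies
$$\operatorname{osc}(\theta-\theta^*)\le K\delta.$$
If the maximum degree is at most $\Delta$, then also $\operatorname{osc}(\theta-\theta^*)\le\binom n2(1+\rho n)^{(\Delta-1)k}\delta$.

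*Proof:* Let $x=\theta-\theta^*$, which is nonnegative on $Z$. If $x_i<0$, then $\theta_i<H$. Either (a) holds, or $\theta_i<m_i(\theta)$ and (E2) gives (b). Thus Lemma 4.2 applies.

It remains to show that $\max x-x^0\le\delta\binom{n_+}2$. Order the nonnegative entries as $x_{(1)}\ge\dots\ge x_{(n_+)}=x^0$. If $x_{(r)}>x_{(r+1)}$, the top $r$ nodes have $\theta_i>0$, so $(Lx)_i\le\delta$ by (E1). At least one line leaves this set of nodes, so summing over it gives $x_{(r)}-x_{(r+1)}\le r\delta$. Now sum over $r<n_+$. ■

## V. WORST-CASE INSTANCES

### A. Construction

A *hub network* consists of a path $1\sim2\sim\dots\sim N$ with $N\ge2$ and unit admittances, together with zero or more further nodes, called *hubs*. Each hub $h$ is joined to at least two path nodes, by lines of admittance $\rho$, and to no other hub. Let $r_h$ be its lowest-numbered neighbor. The *fan* is the hub network with $\rho=1$ and one hub joined to every path node.

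Define $v_1=0$, $v_h=v_{r_h}$ for each hub, and
$$v_{r+1}=v_r+r+\rho\sum_{q\le r}\ \sum_{\text{hubs }h\sim q}(v_q-v_h),\qquad 1\le r<N.\tag{7}$$
This is well defined, since $h\sim q$ implies $r_h\le q$. The increments $v_{r+1}-v_r$ are nondecreasing and at least $r$.

Put $V\triangleq v_N$ and $\tau\triangleq V\mathbf 1-v$. Then $\tau_1=V$, $\tau_N=0$, $\tau_h=\tau_{r_h}$, and $0<\tau_i\le V$ for $i\ne N$. Moreover,
$$(L\tau)_r=1\ \ (r<N),\qquad(L\tau)_N<0,\qquad(L\tau)_h\ge1\ \ (h\text{ a hub}).\tag{8}$$
The first relation follows by taking differences in (7). The second holds because $\tau$ has a strict minimum at $N$. The third holds because $h$ has a neighbor beyond $r_h$.

For example, the fan with five nodes has $\tau=(12,11,8,0)$ on the path and $\tau_h=12$.

To obtain a *hub instance*, choose an integer $M\ge1$, a range $H\ge M+2$ and a number $\gamma>0$, and proceed as follows.

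1. Set $\theta_r^*=\lceil M\tau_r/V\rceil$ on the path and $\theta_h^*=\theta_{r_h}^*+1$ at each hub.
2. Give the line between $h$ and $r_h$ capacity $\rho$. Give every other line capacity $2Hy_{ij}$.
3. Set $d_i^*=2\bar y_iH$ and $p^*=d^*+L\theta^*$, so that $p_i^*>H$.
4. Solve $L\lambda^*=\frac{\gamma\rho}4\sum_h(\mathbf 1_{\{r_h\}}-\mathbf 1_{\{h\}})$, which is possible because the right side sums to zero. Add a constant so that $\lambda_i^*>\gamma p_i^*$ for all $i$.
5. Set $\gamma_i=\eta_i=\gamma$, $\beta_i=\lambda_i^*-\gamma p_i^*$ and $\zeta_i=\lambda_i^*+\gamma d_i^*$.

Assign the multiplier $\gamma/4$ to each limit from $h$ to $r_h$, and zero to all other limits. By step 4, the Lagrangian of (SW-DC) does not depend on $\theta$. By step 5, it is maximized at $(p^*,d^*)$. Feasibility and complementary slackness hold, so the starred quantities are indeed the optimum and its prices.

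The congested lines are exactly the lines $h\to r_h$. Also $Z=\{N\}$, $s\ge2$, and $\theta_1^*-\theta_N^*=M$. Thus the optimal angles are integers between $0$ and $M+1$, and no uncongested line is close to its limit.

### B. Nash equilibria

Let $\lambda^\delta\triangleq\lambda^*-\frac{\gamma\delta}2\mathbf 1$. This price vector has error $\delta$.

*Proposition 5.1 (Equilibria of hub instances):* For every hub instance, the following hold:

1. The instance is exact.
2. For $0<\delta\le M/V$, the unique Nash equilibrium at $\lambda^\delta$ is $\theta^*-\delta\tau$.

In particular, $\kappa\ge V$.

*Proof:* (1) Condition (A1) holds by construction. To check (O), let $A$ be nonempty with $N\notin A$. If $A$ contains a path node, its highest-numbered path node is an outlet. Otherwise, every hub in $A$ is an outlet. Proposition 4.1 with $\delta=0$ now gives (A2).

(2) Since $\delta\le M<p_i^*$, we have $b=b^*-\delta\mathbf 1$. Demand is at least $d^*$, so (3) holds and the equilibria are exactly the fixed points of $T$.

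Let $\hat\theta=\theta^*-\delta\tau$. Then $0\le\hat\theta\le\theta^*$ and $\hat\theta_N=0$. All line limits hold at $\hat\theta$, and the tight ones are exactly $h\to r_h$. By (8), the vector
$$b-L\hat\theta=\delta(L\tau-\mathbf 1)\tag{9}$$
is zero at path nodes $r<N$, nonnegative at hubs, and negative at $N$. Hence $\hat\theta$ satisfies (E1) and (E2).

For uniqueness, let $\theta$ be any equilibrium, and put $z=\theta-\hat\theta$.

Suppose that $\max z>0$, and let $A$ be the set of maximizers. The export limit of a hub gives $z_h\le z_{r_h}$, so $A$ contains a path node. Let $r$ be the highest-numbered one. Since $\theta_r>0$, (E1) and (9) give $(Lz)_r\le0$, strictly if $r=N$. Maximality gives $(Lz)_r\ge0$, strictly if $r<N$. This is a contradiction.

Suppose that $\min z<0$, and let $A$ be the set of minimizers. Then $N\notin A$, so $A$ has an outlet $i$. For each $j\sim i$, we have $\theta_i-\theta_j\le\hat\theta_i-\hat\theta_j$, strictly if $j\notin A$. Hence no export limit of $i$ is tight at $\theta$. Also $\theta_i<H$. Now (E2) and (9) give $(Lz)_i\ge0$. But $i$ minimizes $z$ and has a neighbor outside $A$, so $(Lz)_i<0$. This contradiction shows that $z=0$. ■

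### C. The worst-case condition number

*Theorem 5.1:* Let $n\ge2$, $k\ge0$ and $\rho\ge1$. Over all exact instances with $n$ nodes, admittances in $[1,\rho]$ and at most $k$ congested lines,
$$\max\kappa=K(n,k,\rho).$$
In particular, for unit admittances and $n\ge5$, the maximum is $\binom n2$ if $k=0$, and $F_{2n-3}-1$ if $k=1$. The latter value is attained on the fan.

In other words, the constant $K$ in Proposition 4.1 cannot be lowered for any values of the parameters.

*Proof:* Lemma 4.1 and Proposition 4.1 give $\kappa\le K$. Let $\ell$ attain the maximum in (2). Take a path with $N=n-\ell$ nodes, and add $\ell$ hubs joined to all of them. Then $v_h=0$ for each hub, so (7) becomes (1) with $c=\ell\rho$. Hence $V=K$, and Proposition 5.1 gives $\kappa\ge K$. ■

The fan has a node of high degree. If degrees are bounded, each congested line instead adds a fixed amount to the exponent of $n$.

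*Theorem 5.2:* The following hold:

1. Fix $k\ge1$, $\Delta\ge3$ and $\rho\ge1$. Over exact instances with at most $k$ congested lines and maximum degree at most $\Delta$, the worst-case condition number is $\Theta(n^{(\Delta-1)k+2})$.
2. For each $k\ge1$ and $n=4k+1$, there is a planar hub network with unit admittances and maximum degree three whose instances have $\kappa\ge V\ge2^{(n-3)/2}$.

*Proof:* The upper bound in (1) follows from Lemma 4.1 and Proposition 4.1.

For the lower bounds, use unit admittances. Let $D=(\Delta-1)k$, choose an integer $\ell\ge1$, and take a path with $N\ge k+(D+1)\ell$ nodes. Split the list $k+\ell,k+2\ell,\dots,k+D\ell$ into $k$ consecutive groups of size $\Delta-1$. Join the $j$th hub to the $j$th group and to path node $k+1-j$. The maximum degree is $\Delta$. The hubs can be drawn nested on one side of the path, so the network is planar.

Let $E_j=v_{k+j\ell}-v_k$. Since $v_{r+1}-v_r\ge r$, we have $E_1\ge\ell^2/2$. For $1\le j\le D$, node $k+j\ell$ is joined to a hub with $v_h\le v_k$. By (7), every increment of $v$ from that node onward is at least $E_j$. Hence $E_{j+1}\ge(1+\ell)E_j$, and
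$$V\ge\tfrac12\ell^2(1+\ell)^D.$$
For (1), take $N=n-k$ and $\ell=\lfloor(n-2k)/(D+1)\rfloor$. For (2), take $\Delta=3$, $\ell=1$ and $N=3k+1$. ■

### D. Loss of welfare

The amplification persists until the error reaches $\delta_0\triangleq M/V$. At that error, the equilibrium is
$$\theta^\circ\triangleq\theta^*-\delta_0\tau.$$
It satisfies $0\le\theta_r^\circ<1$ on the path, $\theta_1^\circ=0$, and $\theta_h^\circ=\theta_{r_h}^\circ+1$.

The *gain from trade* of an allocation is its social welfare minus the best welfare attainable with no exchange between regions.

*Theorem 5.3:* On a fan instance with $n\ge5$, the unique Nash equilibrium at $\lambda^{\delta_0}$, where $\delta_0=M/(F_{2n-3}-1)$, realizes at most a fraction $4n/M$ of the optimal gain from trade.

With $M=n^2$, the error is exponentially small and the fraction tends to zero. For a numerical example, take $n=50$ and $M=20000$. A price error that changes each desired export by less than $3\cdot10^{-16}$ times the capacity of the congested line then removes at least 99% of the gain from trade.

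*Proof:* Let $W^*$ be the optimal welfare, and let $\|\cdot\|$ be the Euclidean norm. Expanding the quadratics at the optimum shows that an allocation with net exports $z=p-d$ has welfare
$$\begin{aligned}W&=W^*-\lambda^{*T}(z-b^*)-\tfrac\gamma2\big(\|p-p^*\|^2+\|d-d^*\|^2\big)\\&\le W^*-\lambda^{*T}(z-b^*)-\tfrac\gamma4\|z-b^*\|^2.\end{aligned}$$
For $z=0$, equality holds at $p=d=(p^*+d^*)/2$.

By step 4, $-\lambda^{*T}L\theta=\frac\gamma4(\theta_h-\theta_1)$. This equals $\gamma/4$ at both $\theta^*$ and $\theta^\circ$. The optimal gain is therefore $\frac\gamma4(1+\|b^*\|^2)$, and the equilibrium gain is at most $\frac\gamma4(1+2\|b^*\|\,\|L\theta^\circ\|)$.

On the fan, $\theta^\circ\in[0,1]^n$, so $\|L\theta^\circ\|^2\le N^2+9N\le4N^2$. Also $\|b^*\|\ge b_h^*\ge M$. The ratio of the two gains is at most $M^{-2}+4N/M\le4n/M$. ■

*Remark 5.1:* The mechanism is a feedback loop. At the lower price, each path node lowers its angle slightly in order to import more. The hub must follow node 1 downward, because the line between them is full. This reduces the hub's exports to all other path nodes, which lower their angles again. Widening the phase range does not help, since Proposition 5.1 holds for every $H\ge M+2$.

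## VI. LEARNING AT THE EXACT PRICES

In this section, the prices are $\lambda^*$ and (3) holds. Hence $\mathcal F_i=[0,m_i(\theta)]$ at every profile. Hub instances satisfy this assumption.

### A. Best-reply dynamics

Consider *damped best replies*,
$$\theta_i(t+1)=(1-\alpha_i(t))\,\theta_i(t)+\alpha_i(t)\,T_i(\theta(t)),\tag{10}$$
where the weights $\alpha_i(t)\in[0,1]$ may be chosen with full knowledge of the instance and the history. This includes simultaneous updates and sequential updates in any order. Let $Y\triangleq\sum_i\bar y_i\le\rho n^2$.

*Theorem 6.1:* The following hold:

1. On a hub instance started at $\theta(0)=0$, every choice of weights gives $\operatorname{osc}(\theta(t)-\theta^*)\ge M(1-t/V)$.
2. On an exact instance satisfying (3), let $\alpha_i(t)\equiv1/2$ and $0<\varepsilon\le H$. From any start in $[0,H]^n$, we have $\operatorname{osc}(\theta(t)-\theta^*)\le\varepsilon$ whenever
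$$t\ge C\Big[(k+1)YK\frac Hs+nY^2\ln(2Y)\Big]\ln\frac{4H}\varepsilon,$$
where $C$ is an absolute constant.

The instances of Theorem 5.1 with $M=1$ and $H=3$ need at least $K/2$ steps to reach accuracy $1/2$. Thus, when $H/s$ is bounded, $K$ also gives the worst-case adjustment time, up to factors polynomial in $n$ and $\rho$.

*Proof:* (1) We have $b^*-L\theta^\circ=\delta_0L\tau$. By (8), for every $c\ge0$,
$$\theta\le\theta^\circ+c\mathbf 1\quad\Longrightarrow\quad a_r(\theta)\le\theta_r^\circ+c+\delta_0\ \text{ for every path node }r.\tag{11}$$
Under the same hypothesis, a hub satisfies $T_h(\theta)\le\theta_{r_h}+1\le\theta_h^\circ+c$. Since $\theta^\circ\ge0$, induction gives $\theta(t)\le\theta^\circ+t\delta_0\mathbf 1$. Hence $\theta_1(t)-\theta_N(t)\le tM/V$, whereas $\theta_1^*-\theta_N^*=M$.

(2) Write $x(t)=\theta(t)-\theta^*$, with positive and negative parts $x^+$ and $x^-$. Since $\operatorname{osc}(x)\le\operatorname{osc}(x^+)+\max x^-$, we bound the two terms separately.

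*(2a) A weight vector.* By Brouwer's theorem, there is $\psi\in[0,K+1]^n$ that vanishes on $Z$ and satisfies
$$\psi_i=\min\Big\{K+1,\ \max\big\{(G\psi)_i+1/\bar y_i,\ \max_{j:\,i\to j}\psi_j\big\}\Big\},\qquad i\notin Z.$$
An empty inner maximum is omitted. Each $i\notin Z$ either has $\psi_i=\psi_j$ for some $i\to j$, or has $(L\psi)_i\le1$. Lemma 4.2, applied to $-\delta\psi$ for small $\delta>0$, gives $\psi\le K\mathbf 1$. The truncation is therefore inactive. So $(L\psi)_i\ge1$ outside $Z$, and $\psi_i\ge\psi_j$ whenever $i\to j$.

Let $\ell_i\le k$ be the number of lines in a longest chain $i\to j\to\cdots$, and set $\chi_i=(k+1)Y\psi_i+\ell_i$. Then $0\le\chi_i\le B\triangleq2(k+1)YK$. For $i\notin Z$,
$$\chi_i\ge1+(G\chi)_i,\qquad\chi_i\ge1+\chi_j\ \text{ whenever }i\to j.\tag{12}$$

*(2b) The negative part.* Put $\omega=s/(HB)$ and $q=\mathbf 1+\omega\chi\in[1,2]^n$. Suppose that $x(t)\ge-cq$ with $0\le c\le H$.

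For $i\notin Z$, every term of the minimum in (4) is at least $-c(q_i-\omega)$. For the average and the congested lines, this follows from (12). For the remaining terms, note that $q_i-\omega\ge1$, that $H-\theta_i^*\ge0$, and that a positive slack gives
$$x_j+s_{ij}\ge-c-c\omega B+s\ge-c.$$
Hence $x_i(t+1)\ge-cq_i+c\omega/2\ge-(1-\omega/4)cq_i$. On $Z$, we always have $x_i\ge0$. Starting from $c=H$, we obtain $\max x^-(t)\le2He^{-\omega t/4}$.

*(2c) The positive part.* Let $P=(I+G)/2$. By (4), $x^+(t+1)\le Px^+(t)$. Every term of the minimum in (4) is at least $\min x$, so $\min x^+(t)$ is nondecreasing.

The matrix $P$ is reversible with respect to $\pi_i=\bar y_i/Y$, and its eigenvalues are nonnegative. For any vector $z$, the Cauchy-Schwarz inequality along a path gives
$$\operatorname{Var}_\pi z\le\tfrac14\operatorname{osc}(z)^2\le\tfrac n4z^TLz.$$
The Dirichlet form of $P$ is $z^TLz/(2Y)$, so its second eigenvalue $\Lambda$ is at most $1-2/(nY)$.

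We use the standard estimate $|P^t_{ij}/\pi_j-1|\le\Lambda^t/\min\pi$ for such chains [11, Section 12.2]. It shows that all entries of $P^{t_0}$ are at least $1/(2Y)$ for $t_0=\lceil nY\ln(2Y)\rceil$. Therefore $\operatorname{osc}(x^+)$ is nonincreasing and shrinks by the factor $1-1/(2Y)$ every $t_0$ steps. It is initially at most $H$. Together with (2b), this proves the claim. ■

### B. Adaptive play

In our coordinates, the adaptive play of [1, Section VI-C] is
$$\theta_i(t+1)=\Pi_{\mathcal F_i}\Big[\theta_i(t)+\epsilon_t\gamma_i\bar y_i\big(b^*-L\theta(t)\big)_i+\epsilon_t\xi_i(t)\Big],\qquad\epsilon_t=\frac1{t+1}.$$
Here $\Pi_{\mathcal F_i}$ is the projection onto $[0,m_i(\theta(t))]$. For each $i$, the $\xi_i(t)$ are independent centered Gaussian variables of variance at most $\sigma^2$.

*Theorem 6.2:* Consider a hub instance with $\gamma\bar y_r^2\le1$ at every path node, and let $\theta(0)=0$. With probability at least $1-100\sigma\sqrt n/M$, adaptive play satisfies
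$$\operatorname{osc}(\theta(t)-\theta^*)\ge M/2\qquad\text{for all }t\le e^{V/4-1}.$$

The choice $\gamma=1/9$ is admissible on the fan and on the degree-three networks of Theorem 5.2(2). With $M=n^2$ and fixed $\sigma$, both families therefore need doubly exponential time, with probability tending to one.

*Proof:* We absorb the future noise into the state, a standard device in stochastic approximation (cf. [12]). Define
$$\nu_i(t)=\sum_{l\ge t}\epsilon_l\xi_i(l),\qquad R_t=\max_i|\nu_i(t)|,\qquad R=\sup_tR_t,$$
and let $R_{-1}=0$. The series converge almost surely. Put
$$c_0=R,\qquad c_{t+1}=c_t+\epsilon_t(\delta_0+2R_t+R_{t-1}).$$
We claim that every path node $r$ satisfies
$$\theta_r(t)+\nu_r(t)\le\theta_r^\circ+c_t.\tag{13}$$

This holds at $t=0$. Assume it up to time $t$. For $t\ge1$, the projection enforces $\theta_h(t)\le\theta_{r_h}(t-1)+1$ at each hub, and $\theta_h(0)=0$. Hence
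$$\theta(t)\le\theta^\circ+(c_t+R_t+R_{t-1})\mathbf 1.$$

Let $\alpha=\epsilon_t\gamma\bar y_r^2\le\epsilon_t\le1$. The point projected by node $r$ is
$$Q=(1-\alpha)\theta_r(t)+\alpha\,a_r(\theta(t))+\epsilon_t\xi_r(t).$$
By (11) and (13),
$$\begin{aligned}Q+\nu_r(t+1)&=(1-\alpha)\big(\theta_r(t)+\nu_r(t)\big)+\alpha\big(a_r(\theta(t))+\nu_r(t)\big)\\&\le\theta_r^\circ+c_t+\alpha(\delta_0+2R_t+R_{t-1})\\&\le\theta_r^\circ+c_{t+1}.\end{aligned}$$
The projection of $Q$ is at most $\max\{0,Q\}$, and $\nu_r(t+1)\le R\le\theta_r^\circ+c_{t+1}$. This proves (13) at time $t+1$.

Since $\theta_1^\circ=0$, it follows that, for all $t\ge1$,
$$\theta_1(t)\le\delta_0(1+\ln t)+X,\qquad X\triangleq2R+3\sum_{l\ge0}\epsilon_lR_l.$$

The bound $\sum_{l\ge t}\epsilon_l^2\le2/(t+1)$ gives $\mathbb ER_t\le\sigma\sqrt{2n/(t+1)}$. Each tail sum is at most twice the supremum of the absolute partial sums, so Doob's $L^2$ inequality gives $\mathbb ER\le4\sigma\sqrt{2n}$. As $\sum_{l\ge1}l^{-3/2}\le3$,
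$$\mathbb EX\le17\sigma\sqrt{2n}\le25\sigma\sqrt n.$$

By Markov's inequality, $X\le M/4$ with the stated probability. On this event, $\theta_1(t)-\theta_N(t)\le M/2$ whenever $1+\ln t\le V/4$. Since $\theta_1^*-\theta_N^*=M$, the result follows. ■

*Remark 6.1:* Theorem 5.1 answers the first question of Problem 3.1 exactly, and Theorems 6.1–6.2 address the second. The hub instances satisfy the hypothesis of [1, Theorem 6.2], all their equilibria at $\lambda^*$ are optimal, and their best replies are monotone. These properties together therefore imply neither a polynomial error bound nor a polynomial convergence time.

## VII. CONCLUSIONS AND FUTURE WORK

We determined the worst-case condition number of the power flow game over exact instances. One congested line can make it exponential in the number of regions. On the same networks, small price errors can remove almost all gains from trade, and the natural adjustment processes can be very slow even when prices are exact.

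These are worst-case results for the action sets of [1], in which the phase range is bounded and each region enforces its own export limits. The static examples use prices that are too low, and the dynamic examples start at one end of the phase range. We have not proved a matching upper bound for adaptive play, and Theorem 6.1 does not cover rules that overshoot the best reply. It would also be useful to know how large the condition number is for congestion patterns observed in practice.
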